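\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\st}{\mathrm{s.t.}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bh}{\mathbf h}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\by}{\mathbf y}
\newcommand{\bA}{\mathbf A}
\newcommand{\bE}{\mathbf E}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}
\newcommand{\bR}{\mathbf R}
\newcommand{\bT}{\mathbf T}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bzeta}{\bm\zeta}
\newcommand{\cS}{\mathcal S}
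\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}

\title{Joint User Grouping and Downlink Beamforming:\\ Near-Optimal Power with Logarithmically More Slots,\\ and a Matching Hardness Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mixed binary quadratically constrained quadratic program (MBQCQP) that assigns $M$ users to $Q$ time slots and designs linear beamformers of least total power. Every user has a private message and a signal to interference plus noise ratio (SINR) target, and the channels are the same in all slots. For arbitrary channels, positive targets and service priorities, we give a deterministic polynomial time algorithm that, on every feasible instance, spends at most $1+\epsilon$ times the optimal power for $Q$ slots and uses $O(\epsilon^{-2}Q\log M)$ slots. We then show that the factor $\log M$ is optimal unless $\mathrm P=\mathrm{NP}$. For every fixed common target there is a $c>0$ such that, when two slots suffice, it is NP-hard to find a schedule with $c\log M$ slots, even if its power may exceed the optimum by a factor $2^{M^a}$ for any fixed $a$. This bound uses about as many antennas as users and channel entries of exponential magnitude. With polynomially bounded entries we rule out every constant factor in the number of slots, even at polynomial excess power.

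\medskip\noindent\emph{Key words:} mixed binary quadratically constrained quadratic programming; user grouping; downlink beamforming; approximation bound; NP-hard
\end{abstract}

\section{Introduction}

This paper determines how well the binary variables of a joint user grouping and beamforming problem can be chosen in polynomial time. Our starting point is the pair of MBQCQP models of \citet{XH14}, in which a base station divides its users among time slots and multicasts one common message in each slot. Those models are NP-hard even for a fixed grouping. Their semidefinite programming (SDP) relaxations have optimal solutions that treat all slots alike, and such solutions say nothing about which users belong together. We keep the slots, the service priorities and the objective of these models, and we give each user its own message. The problem for a fixed grouping then becomes convex, so all of the difficulty lies in the grouping.

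\textbf{The first model.} A base station with $N$ antennas serves $M\ge2$ single-antenna users. User $i$ has a nonzero channel $\bh_i\in\mathbb F^N$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$, normalized to unit noise power. It also has an SINR target $\gamma_i>0$. Write $\bH_i=\bh_i\bh_i^H$, and let $\bw_i^{(q)}$ be the beamformer for user $i$ in slot $q$. With two slots the problem is
\begin{align}
\min_{\bw,\bm\beta}\quad&\sum_{i=1}^M\big(\|\bw_i^{(1)}\|^2+\|\bw_i^{(2)}\|^2\big)\nonumber\\
\st\quad&|\bh_i^H\bw_i^{(1)}|^2\ge\beta_i\gamma_i\Big(1+\sum_{j\ne i}|\bh_i^H\bw_j^{(1)}|^2\Big),\quad i=1,\dots,M,\tag{P1}\label{P1}\\
&|\bh_i^H\bw_i^{(2)}|^2\ge(1-\beta_i)\gamma_i\Big(1+\sum_{j\ne i}|\bh_i^H\bw_j^{(2)}|^2\Big),\quad i=1,\dots,M,\nonumber\\
&\beta_i\in\{0,1\},\quad i=1,\dots,M.\nonumber
\end{align}
For fixed $\bm\beta$ this separates into two classical downlink beamforming problems, which can be solved by convex optimization or by uplink--downlink duality \citep{RLT98,BO01,SB04}.

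\textbf{The second model.} In general there are $Q$ slots, and user $i$ must be served in at least $P_i\in\{1,\dots,Q\}$ of them:
\begin{align}
\min_{\bw,\bm\beta}\quad&\sum_{q=1}^Q\sum_{i=1}^M\|\bw_i^{(q)}\|^2\nonumber\\
\st\quad&|\bh_i^H\bw_i^{(q)}|^2\ge\beta_i^{(q)}\gamma_i\Big(1+\sum_{j\ne i}|\bh_i^H\bw_j^{(q)}|^2\Big)\quad\text{for all }i,q,\tag{P2}\label{P2}\\
&\sum_{q=1}^Q\beta_i^{(q)}\ge P_i,\qquad\beta_i^{(q)}\in\{0,1\}\quad\text{for all }i,q.\nonumber
\end{align}
We call a feasible point a \emph{schedule} with $Q$ slots. Let $v(Q)$ be the optimal value, with $v(Q)=\infty$ if there is no schedule. When we vary $Q$, the channels, targets and priorities stay fixed. Problem \eqref{P1} is the case $Q=2$, $P_i=1$. Problem \eqref{P2} is the basic scheduling problem of space division multiple access.

For a common message, approximation bounds are known. \citet{LSTZ07} proved ratios $O(M^2)$ for $\mathbb F=\mathbb R$ and $O(M)$ for $\mathbb F=\mathbb C$ with one slot. \citet{XH14} obtained finite data independent ratios for several slots, and pointed out that their analysis depends on the special structure of their models. \citet{ZXJL17} improved the complex ratio to $O(M^{1/Q})$ for $P_i=1$ and slot independent channels.

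For private messages, much less is known about the worst case. \citet{MSLT08} showed that selecting the users of a single slot is NP-hard and proposed convex approximations. Many grouping rules have been analyzed on random channels or evaluated by simulation \citep{YG06,MK10,SS11,PS26}. For single-antenna links whose gains come from a metric, \citet{K11} obtained a logarithmic scheduling bound by repeatedly filling one slot. Restricted invertibility theorems select a large well-conditioned subset of a family of vectors \citep{BT87,NY17}. The solution of the Kadison--Singer problem partitions a family of unit vectors into such subsets, with the number of parts governed by its Bessel bound \citep{MSS15,BCMS19}. These results do not compare the partition with a power-optimal one. We know of no earlier polynomial time guarantee for \eqref{P2} of the kind proved below.

\textbf{Our Contributions.} In Section 2 we give a deterministic algorithm that finds a schedule of power at most $(1+\epsilon)v(Q)$ with $O(\epsilon^{-2}Q\log M)$ slots whenever $v(Q)<\infty$ (Theorem \ref{thm:alg}). The bound does not depend on $N$, the channels, the targets or the priorities.

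In Section 3 we show that, for fixed $\epsilon$, this number of slots is optimal up to a constant factor. For every fixed common target and every fixed $Q\ge2$, it is NP-hard to come within a factor $2^{M^a}$ of $v(Q)$ using $cQ\log M$ slots, where $c>0$ depends only on the target (Theorem \ref{thm:log}). For $Q=2$ this concerns \eqref{P1}. Thus, in contrast with the multicast models, no polynomial ratio is achievable for a fixed number of slots unless $\mathrm P=\mathrm{NP}$, and the achievable power ratio drops from exponential to $1+\epsilon$ at a slot factor of order $\log M$. The instances of Theorem \ref{thm:log} have $M\le N\le2M$ and exponentially large entries. A simpler reduction with polynomially bounded entries excludes every constant slot factor (Theorem \ref{thm:const}).

\textbf{Notations.} The superscript $H$ denotes the conjugate transpose, $\Tr$ the trace, and $\preceq$ the semidefinite order. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the Euclidean, $\ell_1$ and Frobenius norms. Throughout,
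\[
f(x)=\frac{x}{1+x},\qquad\tau_i=f(\gamma_i),\qquad\tau(\cS)=\sum_{i\in\cS}\tau_i .
\]
Input data are rational, with rational real and imaginary parts, and running times are counted in bit operations. The symbol $\poly$ stands for a polynomial in the input length.

\section{Approximation Algorithm and Its Analysis}

\subsection{Dual Powers and a Trace Inequality}

For a set $\cS$ of users, let $p(\cS)$ be the least power needed to serve $\cS$ in one slot. Call a vector $(\lambda_i)_{i\in\cS}$ of positive numbers \emph{admissible} for $\cS$ if
\begin{equation}\label{eq:adm}
\lambda_i\bh_i^H\Big(\bI+\sum_{j\in\cS\setminus\{i\}}\lambda_j\bH_j\Big)^{-1}\bh_i\ge\gamma_i\qquad\text{for all }i\in\cS .
\end{equation}
The restriction of an admissible vector to a subset is admissible, and $\lambda_i\ge\gamma_i/\|\bh_i\|^2$ always holds.

We use uplink--downlink duality \citep{RLT98,SB04} in the following form. The value $p(\cS)$ is the minimum of $\sum_i\lambda_i$ over admissible vectors. Moreover, any admissible $\lambda$ yields beamformers that serve $\cS$ with power at most $\sum_i\lambda_i$. They are $\bw_i=\sqrt{p_i}\,(\bI+\sum_{j\in\cS}\lambda_j\bH_j)^{-1}\bh_i$, where the $p_i$ solve the linear system that makes all SINR constraints tight. It therefore suffices to construct admissible vectors.

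Let $\bA$ be a matrix with columns $\ba_i$, and put $s_i=\ba_i^H(\bI+\sum_{j\ne i}\ba_j\ba_j^H)^{-1}\ba_i$. By the Sherman--Morrison formula,
\begin{equation}\label{eq:lev}
\ba_i^H(\bI+\bA\bA^H)^{-1}\ba_i=f(s_i),\qquad
\Tr f(\bA\bA^H)=\sum_if(s_i)\le\sum_if(\|\ba_i\|^2).
\end{equation}

\begin{lemma}\label{lem:size}
If $p(\cS)<\infty$, then an admissible vector of least sum has $\lambda_i\le2^{\poly}$ for all $i$.
\end{lemma}

\begin{proof}
All inequalities \eqref{eq:adm} are tight, since otherwise some $\lambda_i$ could be lowered. Put $\bK=\bI+\sum_{j\in\cS}\lambda_j\bH_j$. Then \eqref{eq:lev} gives $\lambda_i\bh_i^H\bK^{-1}\bh_i=\tau_i$.

Take a nonempty $\cT\subseteq\cS$. Let $\bG=\sum_{i\in\cT}\lambda_i\bH_i$ have rank $m$ and least positive eigenvalue $g$, and let $\sigma=1+\sum_{j\in\cS\setminus\cT}\lambda_j\|\bh_j\|^2$. From $\bI+\bG\preceq\bK\preceq\sigma\bI+\bG$ we get
\[
mf(g/\sigma)\le\Tr(\bG\bK^{-1})=\tau(\cT)<m .
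\]
The number $m-\tau(\cT)$ is a positive rational of polynomial length, so $g\le2^{\poly}\sigma$. Also $g\ge2^{-\poly}\min_{i\in\cT}\lambda_i$, because the positive eigenvalues of the rational matrix $\sum_{i\in\cT}\bH_i$ are at least $2^{-\poly}$. Hence
\[
\min_{i\in\cT}\lambda_i\le2^{\poly}\Big(1+\sum_{j\in\cS\setminus\cT}\lambda_j\Big).
\]
Apply this first to $\cT=\cS$, and then repeatedly remove from $\cT$ the user with the smallest $\lambda_i$.
\end{proof}

\begin{lemma}\label{lem:trace}
Let $0\prec\bX\preceq\bI$.
\begin{enumerate}
\item[(a)] For any matrix $\bA$ with columns $\ba_i$, there is a matrix $\bR\succeq0$ such that
\[
\bX-(\bI+\bA\bA^H)^{-1}\preceq\bR,\qquad\Tr\,\bR\le\Tr(\bX^{-1}\bR)\le\sum_if(\ba_i^H\bX\ba_i).
\]
In particular, $\Tr f(\bA\bA^H)\le\Tr(\bI-\bX)+\sum_if(\ba_i^H\bX\ba_i)$.
\item[(b)] Let $0<\delta\le1$ and let $\lambda$ be admissible for $\cT$. If $(1+\delta)\lambda_i\bh_i^H\bX\bh_i\le\gamma_i$ for all $i\in\cT$, then $\Tr(\bI-\bX)\ge\delta\tau(\cT)/6$.
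\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\widetilde\bA=\bX^{1/2}\bA$ and
\[
\bR=\bX-(\bX^{-1}+\bA\bA^H)^{-1}=\bX^{1/2}f(\widetilde\bA\widetilde\bA^H)\bX^{1/2}.
\]
The first two inequalities follow from $\bX^{-1}\succeq\bI$. The third is \eqref{eq:lev} applied to $\widetilde\bA$. For the last statement, note that $f(\bA\bA^H)=\bI-(\bI+\bA\bA^H)^{-1}\preceq\bI-\bX+\bR$.

(b) Take $\ba_i=\sqrt{\lambda_i/(1+\gamma_i)}\,\bh_i$ for $i\in\cT$. This divides the signal of user $i$ by $1+\gamma_i$ and only reduces its interference, so $s_i\ge\tau_i$. By assumption $\ba_i^H\bX\ba_i\le\tau_i/(1+\delta)$. Part (a) and \eqref{eq:lev} now give
\[
\Tr(\bI-\bX)\ge\sum_{i\in\cT}\Big(f(\tau_i)-f\Big(\frac{\tau_i}{1+\delta}\Big)\Big)
=\sum_{i\in\cT}\frac{\delta\tau_i}{(1+\tau_i)(1+\delta+\tau_i)}\ge\frac{\delta\tau(\cT)}6.\qedhere
\]
\end{proof}

\subsection{The Procedure for One Slot and Its Approximation Ratio}

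Suppose we are given a set $\cU$ of users with $\gamma_i\ge1/M$, so that $\tau_i\ge1/(2M)$, together with caps $c_i>0$ on their dual powers. We want a subset of large weight $\tau(\cS)$ that can share a slot while nearly respecting the caps.

Giving every user its full cap is wasteful, because a user with a strong channel and a low target would then occupy a whole dimension. We therefore first compute a matrix $\bX$ that predicts the effect of interference, and we use it to set the powers. This step is a thresholded variant of the transform of \citet{F02}; for descent methods that compute the usual transform, see \citet{AKS20}. Put $\bV_i=(c_i/\gamma_i)\bH_i$.

\begin{lemma}\label{lem:bal}
In polynomial time one can find rationals $\mu_i\ge0$, $i\in\cU$, such that
\[
\bX=\Big(\bI+\sum_{i\in\cU}\mu_i\bV_i\Big)^{-1},\qquad g_i=\Tr(\bV_i\bX),\qquad z_i=\mu_ig_i
\]
have the following properties: {\rm(i)} $z_i\le2\tau_i$; {\rm(ii)} $g_i\ge2$ if $z_i>0$; {\rm(iii)} $z_i\ge\tau_i/2$ if $g_i\ge16$.
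\end{lemma}

\begin{proof}
Let $\chi(x)$ equal $0$ on $[0,4]$, $(x-4)/4$ on $[4,8]$, and $1$ on $[8,\infty)$. Let $\varphi(x)=\int_0^x\chi(t)\,dt/t$. For an invertible $N\times N$ matrix $\bT$, put $x_i=\Tr(\bT\bV_i\bT^H)$ and $\bm\Pi_i=\bT\bV_i\bT^H/x_i$. Each $\bm\Pi_i$ is a rank-one projection. Define
\[
\Phi(\bT)=\Tr(\bT\bT^H)-\ln\det(\bT\bT^H)+\sum_i\tau_i\varphi(x_i),\qquad
\bE=\bT\bT^H+\sum_i\tau_i\chi(x_i)\bm\Pi_i-\bI .
\]

Suppose first that $\|\bE\|_F\le1/2$, and take $\mu_i=\tau_i\chi(x_i)/x_i$. Then $\bX=\bT^H(\bI+\bE)^{-1}\bT$, so $\frac23x_i\le g_i\le2x_i$. Since $z_i=\tau_i\chi(x_i)g_i/x_i$, properties (i)--(iii) follow.

We find such a $\bT$ by descent from $\bT=\bI$. Since $\varphi(x)\le\ln(1+x)$, we can compute an integer $\Phi_0\ge\Phi(\bI)\ge N$ that is polynomially bounded. Since $x-\ln x\ge x/2$, we have $0\le\Tr(\bT\bT^H)\le2\Phi(\bT)$. Put $L=2\Phi_0+2+15M$, and suppose that $\Phi(\bT)\le\Phi_0$. We claim that every Hermitian $\bF$ with $\|\bF\|_F\le1/4$ satisfies
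\begin{equation}\label{eq:desc}
\Phi((\bI-\bF)\bT)\le\Phi(\bT)-2\Tr(\bF\bE)+L\|\bF\|_F^2 .
\end{equation}
Indeed, the first term of $\Phi$ increases by at most $-2\Tr(\bF\bT\bT^H)+2\Phi_0\|\bF\|_F^2$. The second increases by at most $2\Tr\,\bF+2\|\bF\|_F^2$. The number $x_i$ is multiplied by $1+t_i$, where $t_i=-2\Tr(\bF\bm\Pi_i)+\Tr(\bF^2\bm\Pi_i)$ and $|t_i|\le\frac94\|\bF\|_F\le\frac9{16}$. The function $\varphi'$ is Lipschitz, and $\varphi''(x)\le x^{-2}$ almost everywhere. Hence $\varphi(x_i)$ increases by at most
\[
\chi(x_i)t_i+\tfrac12\big(\tfrac{16}7\big)^2t_i^2\le-2\chi(x_i)\Tr(\bF\bm\Pi_i)+15\|\bF\|_F^2 .
\]
Adding these bounds proves \eqref{eq:desc}.

While $\|\bE\|_F>1/2$, round the real and imaginary parts of $\bE$ to multiples of $1/(8N)$. This gives a Hermitian $\widetilde\bE$ with $\|\widetilde\bE-\bE\|_F\le1/8$. As $\|\bE\|_F\le2\Phi_0+M+N\le2L$, we have $3/8\le\|\widetilde\bE\|_F\le3L$ and $\Tr(\widetilde\bE\bE)\ge\frac23\|\widetilde\bE\|_F^2$. Replace $\bT$ by $(\bI-\bF)\bT$ with $\bF=\widetilde\bE/(12L)$. By \eqref{eq:desc}, $\Phi$ decreases by at least $15\|\widetilde\bE\|_F^2/(144L)\ge1/(70L)$. So there are at most $70L\Phi_0$ steps. The factors $\bI-\bF$ have bounded entries with common denominator $96NL$, so $\bT$ keeps polynomial length.
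\end{proof}

With the powers fixed, we select users by local search on a determinant, in the spirit of the exchange methods of optimal design \citep{F72}. The procedure is listed in Table \ref{tab:one}.

\begin{table}[htb]
\centering
\caption{The Procedure for One Slot}\label{tab:one}
\smallskip\small
\begin{tabular}{|p{0.92\textwidth}|}
\hline
S0: Given $\cU$, caps $c_i$ and $0<\delta\le1/8$, compute $\bX$ and $g_i$ by Lemma \ref{lem:bal}.\\[2pt]
S1: Set $\lambda_i=(1+\delta)^2c_i\min\{1,16/g_i\}$ for $i\in\cU$, and set $\cS=\emptyset$.\\[2pt]
S2: Let $s_i=\lambda_i\bh_i^H(\bI+\sum_{j\in\cS\setminus\{i\}}\lambda_j\bH_j)^{-1}\bh_i$ for $i\in\cU$.\\
\qquad a) If some $i\in\cS$ has $s_i<\gamma_i$, remove it from $\cS$ and repeat S2.\\
\qquad b) If some $i\in\cU\setminus\cS$ has $s_i\ge(1+\delta)\gamma_i$, add it to $\cS$ and repeat S2.\\[2pt]
S3: Return $\cS$ and $(\lambda_i)_{i\in\cS}$.\\
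\hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:one}
The procedure in Table \ref{tab:one} runs in time polynomial in its input length and $1/\delta$. It returns an admissible vector for $\cS$ with $\lambda_i\le(1+\delta)^2c_i$. If $\cS^*\subseteq\cU$ has an admissible vector $\lambda^*$ with $\lambda_i^*\le c_i$ for all $i\in\cS^*$, then
\[
\tau(\cS)\ge\kappa\,\tau(\cS^*),\qquad\text{where }\kappa=\delta/500 .
\]
\end{lemma}

\begin{proof}
Consider the potential $\det(\bI+\sum_{j\in\cS}\lambda_j\bH_j)/\prod_{j\in\cS}(1+\gamma_j)$. Adding user $i$ multiplies it by $(1+s_i)/(1+\gamma_i)\ge1+\delta/(2M)$, and each removal increases it. It starts at $1$ and never exceeds $\prod_{j\in\cU}(1+\lambda_j\|\bh_j\|^2)\le2^{\poly}$. This bounds the running time. Admissibility follows from S2a.

Let $\bA$ have the columns $\ba_i=\sqrt{\lambda_i}\bh_i$, $i\in\cS$, and put $\bY=(\bI+\bA\bA^H)^{-1}$. By S2b and S1,
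\begin{align}
\lambda_i\bh_i^H\bY\bh_i&<(1+\delta)\gamma_i&&\text{for }i\in\cU\setminus\cS,\label{eq:out}\\
\lambda_i\bh_i^H\bX\bh_i&=(1+\delta)^2\gamma_i\min\{g_i,16\}\le21\gamma_i&&\text{for }i\in\cU.\label{eq:pow}
\end{align}
Since $f(21\gamma_i)\le21\tau_i$, Lemma \ref{lem:trace}(a) gives an $\bR\succeq0$ with $\bX-\bY\preceq\bR$ and $\Tr(\bX^{-1}\bR)\le21\tau(\cS)$.

We first bound $Z=\sum_{i\in\cU}z_i$, which equals $\Tr(\bI-\bX)$. Let $i\in\cU\setminus\cS$ have $z_i>0$. Then $g_i\ge2$, so \eqref{eq:out} and \eqref{eq:pow} give $\bh_i^H\bY\bh_i\le\frac12\bh_i^H\bX\bh_i$. Hence $\Tr(\bV_i\bR)\ge g_i/2$. Using $\sum_i\mu_i\bV_i\preceq\bX^{-1}$, we obtain
\[
\frac12\sum_{i\in\cU\setminus\cS}z_i\le\sum_{i\in\cU}\mu_i\Tr(\bV_i\bR)\le\Tr(\bX^{-1}\bR)\le21\tau(\cS).
\]
Together with property (i) and Lemma \ref{lem:trace}(a), this yields
\[
Z\le44\tau(\cS),\qquad\Tr(\bI-\bY)\le Z+21\tau(\cS)\le65\tau(\cS).
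\]

Now split $\cS^*\setminus\cS$ into the set $\cT_1$ where $g_i<16$ and the set $\cT_2$ where $g_i\ge16$. For $i\in\cT_1$ we have $\lambda_i\ge(1+\delta)^2\lambda_i^*$, so \eqref{eq:out} gives $(1+\delta)\lambda_i^*\bh_i^H\bY\bh_i\le\gamma_i$. Lemma \ref{lem:trace}(b), applied to $\bY$, shows that $\tau(\cT_1)\le390\tau(\cS)/\delta$. Property (iii) gives $\tau(\cT_2)\le2Z\le88\tau(\cS)$. Altogether $\tau(\cS^*)\le(390/\delta+89)\tau(\cS)\le500\tau(\cS)/\delta$.
\end{proof}

\subsection{The Algorithm for \eqref{P2} and Its Approximation Ratio}

We open slots greedily, as in the greedy method for covering integer programs \citep{D82}. A plain greedy rule would lose a logarithmic factor in power as well as in slots. To avoid this, we keep a price $\theta$ per unit of weight. We raise it only when almost all of the remaining demand is known to be more expensive in an optimal schedule too. The algorithm is listed in Table \ref{tab:all}.

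\begin{table}[htb]
\centering
\caption{The Scheduling Algorithm}\label{tab:all}
\smallskip\small
\begin{tabular}{|p{0.92\textwidth}|}
\hline
S0: Set $\delta=\epsilon/8$ and $\kappa=\delta/500$. Split the users with $\gamma_i<1/M$ into at most $\lceil1/\delta\rceil$ sets of size at most $\lceil\delta M\rceil$. Give each set $Q$ slots of its own. Serve user $i$ in the first $P_i$ of them with $\lambda_i=\gamma_i/((1-\delta)\|\bh_i\|^2)$.\\[2pt]
S1: Set $r_i=P_i$ for the other users, and set $\theta=\theta_0:=\min_i\|\bh_i\|^{-2}$.\\[2pt]
S2: Let $\cU=\{i\mid r_i>0\}$ and $R=\sum_{i\in\cU}\tau_ir_i$. If $\cU=\emptyset$, go to S5.\\[2pt]
S3: Run Table \ref{tab:one} on $\cU$ with caps $c_i=\theta\tau_i$, obtaining $\cS$ and $\lambda$.\\[2pt]
S4: If $\tau(\cS)\ge\kappa\delta R/Q$, open a slot for $(\cS,\lambda)$ and decrease $r_i$ by one for each $i\in\cS$. Otherwise multiply $\theta$ by $1+\delta$. Go to S2.\\[2pt]
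S5: Convert the dual powers of each slot into beamformers by duality.\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:alg}
Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $0<\epsilon\le1$, and suppose that $v(Q)<\infty$. The algorithm in Table \ref{tab:all} runs in time polynomial in the input length, $Q$ and $1/\epsilon$. It returns a schedule with total power at most $(1+\epsilon)v(Q)$ and at most $C\epsilon^{-2}Q\ln M$ slots, where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Fix an optimal schedule with $Q$ slots that serves each user exactly $P_i$ times. In each slot $q$ take an admissible vector $\lambda^{(q)}$ of least sum. Then $v(Q)=v_0+v_1$, where $v_0$ is the sum of the $\lambda_i^{(q)}$ over the users handled in S0 and $v_1$ is the sum over the other users.

\emph{The users of S0.} Each of them shares its slot with fewer than $\delta M$ others. The matrix inverted in \eqref{eq:adm} is therefore at most $(1+\delta/(1-\delta))\bI=\bI/(1-\delta)$, and the powers in S0 are admissible. Since $\lambda_i^{(q)}\ge\gamma_i/\|\bh_i\|^2$, their sum is at most $v_0/(1-\delta)$. From now on we consider only the other users.

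\emph{Raising the price.} Let $W^*(t)$ be the sum of $\tau_i$ over the pairs $(i,q)$ of the optimal schedule with $\lambda_i^{(q)}>t\tau_i$. This function is nonincreasing, and $\int_0^\infty W^*(t)\,dt=v_1$. We claim that
\begin{equation}\label{eq:price}
(1-\delta)R<W^*(\theta)\quad\text{whenever S4 raises the price from }\theta .
\end{equation}
Let $\cS_q^*$ consist of the users $i\in\cU$ in slot $q$ of the optimal schedule that have $\lambda_i^{(q)}\le\theta\tau_i$. Since $r_i\le P_i$, we have $\sum_q\tau(\cS_q^*)\ge R-W^*(\theta)$. Lemma \ref{lem:one} gives $\tau(\cS)\ge\kappa(R-W^*(\theta))/Q$. The price is raised only if $\tau(\cS)<\kappa\delta R/Q$, and \eqref{eq:price} follows.

By Lemma \ref{lem:size}, $W^*(t)=0$ for some $t\le2^{\poly}$. So the price is raised at most $\poly/\delta$ times.

\emph{The number of slots.} Initially $R\le MQ$, and each slot opened in S4 multiplies $R$ by at most $1-\kappa\delta/Q$. After $\lceil Q\ln(2M^2)/(\kappa\delta)\rceil$ such slots we have $R\le Q/(2M)$, and hence $\sum_ir_i\le Q$. Every opened slot is nonempty, so at most $Q$ more follow. Adding the $Q\lceil1/\delta\rceil$ slots of S0 gives the stated bound. The bound on the running time now follows from Lemma \ref{lem:one}.

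\emph{The power.} Let $W(t)$ be the sum of $\tau_i$ over the user--slot pairs that S4 creates at a price greater than $t$. Put $\theta_k=(1+\delta)^k\theta_0$. For $\theta_k\le t<\theta_{k+1}$, the value $W(t)$ is either zero or the value of $R$ when the price is raised from $\theta_k$. By \eqref{eq:price},
\[
W(t)\le\frac1{1-\delta}\,W^*\Big(\frac t{1+\delta}\Big).
\]
This inequality also holds for $t<\theta_0$. Indeed, $\lambda_i^{(q)}\ge\theta_0\tau_i$ for all pairs of the optimal schedule, so both $W$ and $W^*$ equal the initial value of $R$ on $[0,\theta_0)$.

A pair created at price $\theta$ has dual power at most $(1+\delta)^2\theta\tau_i$. The total dual power of these pairs is thus at most
\[
(1+\delta)^2\int_0^\infty W(t)\,dt\le\frac{(1+\delta)^3}{1-\delta}\,v_1 .
\]
Finally, $(1+\delta)^3/(1-\delta)\le1+8\delta$ for $0\le\delta\le1/8$, so the whole schedule has power at most $(1+\epsilon)v(Q)$.
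\end{proof}

Some excess power is necessary for a result of this kind. Given a graph on $M$ vertices, let $\bh_i$ be the indicator vector of vertex $i$ and its incident edges, and take $\gamma_i=P_i=1$. By \eqref{eq:adm}, $p(\cS)\ge\sum_{i\in\cS}\|\bh_i\|^{-2}$, with equality exactly when $\cS$ is an independent set. If the graph is $Q$-colorable, a schedule of power $v(Q)$ is therefore a proper coloring. By \citet{Z07}, with $\epsilon=0$ no slot factor $M^{1-\eta}$ is achievable for any fixed $\eta>0$, unless $\mathrm P=\mathrm{NP}$.

\section{Hardness of Approximation}

In this section all users have the same fixed rational target $\gamma>0$, and $\tau=f(\gamma)$. The channels are real, and the proofs hold for real and complex beamformers alike. We describe a slot by the matrix $\bW$ whose columns are the beamformers of the users it serves. The constraint of a served user $i$ is equivalent to
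\begin{equation}\label{eq:sinr}
|\bh_i^H\bw_i|^2\ge\tau\big(1+\|\bW^H\bh_i\|^2\big),
\end{equation}
and it implies $\|\bW^H\bh_i\|\ge\sqrt\gamma$.

\subsection{Overloaded Subspaces and a Constant-Factor Bound}

Both reductions rest on one observation. Suppose that a slot serves many users whose channels are dominated by a subspace of small dimension. Then \emph{every} beamformer of that slot must be almost orthogonal to this subspace.

\begin{lemma}\label{lem:null}
Let $\by(x)=\sum_{l=1}^dx^{l-1}\by_l$ be a vector polynomial, and let $\cT\subseteq\{1,\dots,Z\}$.
\begin{enumerate}
\item[(a)] If $|\cT|\ge d$, then $\|\by_l\|\le(1+Z)^Z\max_{x\in\cT}\|\by(x)\|$ for all $l$.
\item[(b)] Suppose that $\bW$ serves distinct users indexed by $x\in\cT$, and that $\|\bW^H\bh_x-\by(x)\|\le\eta$ for each of them. Then at most $4d/\tau$ of them have $\|\by(x)\|>4\eta/\sqrt\tau$.
\item[(c)] If in addition $|\cT|\ge5d/\tau$, then $\|\by_l\|\le4(1+Z)^Z\eta/\sqrt\tau$ for all $l$.
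\end{enumerate}
\end{lemma}

\begin{proof}
For (a), interpolate at $d$ points of $\cT$. The coefficients of each Lagrange polynomial are at most $(1+Z)^{d-1}$ in absolute value, and $d\le Z$.

For (b), let $\by(x)[x]$ be the entry of $\by(x)$ that corresponds to the beamformer of user $x$. If $\|\by(x)\|>4\eta/\sqrt\tau$, then \eqref{eq:sinr} gives
\[
|\by(x)[x]|\ge\sqrt\tau\,(\|\by(x)\|-\eta)-\eta\ge\tfrac12\sqrt\tau\,\|\by(x)\|>0 .
\]
So the orthogonal projection onto the span of $\by_1,\dots,\by_d$ has a diagonal entry of at least $\tau/4$ in position $x$. The trace of this projection is at most $d$, which proves (b).

Under the assumption of (c), at least $d/\tau\ge d$ users have $\|\by(x)\|\le4\eta/\sqrt\tau$, and (a) applies.
\end{proof}

\begin{theorem}\label{thm:const}
Fix a rational $\gamma>0$ and integers $a,C\ge1$. There is a constant $Q$ for which it is NP-hard to find, on feasible instances of \eqref{P2}, a schedule with $CQ$ slots and power at most $M^av(Q)$. This holds with $\gamma_i=\gamma$, $P_i=1$, $N=M$, and integer channel entries bounded by a polynomial in $M$.
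\end{theorem}

\begin{proof}
\citet{K01} proved that, for every sufficiently large constant $Q$, it is NP-hard to color a $Q$-colorable graph with $Q^{(\log Q)/25}$ colors, even when the degree is bounded by a constant $d_0=d_0(Q)$. Choose $Q$ so that this number of colors is at least $K=CQ$.

Given such a graph, assign levels $1,\dots,d_0+1$ to its vertices so that adjacent vertices have different levels. Put $g=\lceil5Kd_0/\tau\rceil$ and $Z=g^{d_0+1}$. Replace each vertex of level $j$ by a cluster of users $x=1,\dots,g^j$, and give every user a private coordinate vector $\be_x$. For a given vertex of level $j$, let $\bb_1,\dots,\bb_d$ be the private vectors of all users of its neighbors of lower level. Then $d\le d_0g^{j-1}\le\tau g^j/(5K)$. The users of this vertex get the channels
\[
\bh_x=\be_x+\Lambda\sum_{l=1}^dx^{l-1}\bb_l .
\]
Put $\Gamma=\gamma M^{a+1}$, and choose an integer $\Lambda=O(\sqrt\Gamma)$ such that
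\[
\eta:=4(1+Z)^Z\sqrt{\Gamma/\tau}\,/\Lambda<\sqrt{\gamma\tau}/5 .
\]

Given a proper $Q$-coloring, use one slot per color and the beamformers $\sqrt\gamma\,\be_x$. There is no interference, so $v(Q)\le\gamma M$.

Conversely, take a schedule with $K$ slots and power at most $\Gamma$. Color each vertex by a slot that serves at least a $1/K$ fraction of its cluster. Suppose two adjacent vertices receive the same slot $\bW$. Apply Lemma \ref{lem:null}(c) to the higher one, with $\by_l=\Lambda\bW^H\bb_l$ and error bound $\sqrt\Gamma$. It gives $\|\bW^H\be_x\|\le\eta$ for every user $x$ of the lower one.

Now consider the lower vertex, say of level $j$, with its own polynomial $\by(x)=\bW^H(\bh_x-\be_x)$. Each of its users served by $\bW$ has $\|\by(x)\|\ge\sqrt\gamma-\eta>4\eta/\sqrt\tau$. By Lemma \ref{lem:null}(b), there are at most $4d/\tau<g^j/K$ such users. This is a contradiction, so the coloring is proper.
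\end{proof}

\subsection{The Logarithmic Bound for \eqref{P1} and \eqref{P2}}

To reach $\log M$, we use $\Theta(\log M)$ levels whose sizes only double from one to the next. For a satisfiable formula, two slots will serve all levels. For an unsatisfiable one, a slot that serves a fraction $\phi$ of one level will be unable to serve any user more than $O(\phi^{-1/2})$ levels below it. The resulting bound is summable over dyadic values of $\phi$, so each slot serves only a bounded number of levels' worth of users.

We start from projection games. Such a game consists of a bipartite multigraph and, for each edge $e$, a partial map $\pi_e$ from left labels to right labels. A labeling satisfies $e$ if $\pi_e$ maps the label of its left end to the label of its right end. The value of the game is the largest fraction of edges satisfied by one labeling. We use two published results.
\begin{itemize}
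\item \citet{MR10}. There is an integer $c_0$ with the following property. From a 3SAT formula of size $n$ and any $\eta\le1/2$, which may depend on $n$, one can construct a projection game with at most $(n/\eta)^{c_0}$ edges and at most $\exp(\eta^{-c_0})$ labels, in time polynomial in these two bounds. Its value is $1$ if the formula is satisfiable, and at most $\eta$ otherwise.
\item \citet[Corollary 1.3]{DS14}. If a projection game has value at most $\eta$, then its $t$-fold parallel repetition has value at most $(4\eta)^{t/4}$.
\end{itemize}

Fix a formula of sufficiently large size $n$, and put $s=\lceil\log_2\log_2n\rceil$ and $D=2^s$. For each \emph{scale} $k=1,\dots,s$, apply these results with $t=32c_0$ and $\eta=2^{-2-\lceil(16k+24)/t\rceil}$. We obtain in polynomial time a game $G_k$ whose value is $1$ if the formula is satisfiable and at most $2^{-4k-6}$ otherwise. After adding labels on which all maps are undefined, its left labels form the space $\mathbb Z_2^{m_k}$, where
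\begin{equation}\label{eq:mk}
m_k=O(2^{k/2})
\end{equation}
with an absolute constant. We repeat edges as evenly as possible so that all the games have the same edge set $\{1,\dots,J\}$, with $J=n^{O(1)}$. This at most doubles the values. So for an unsatisfiable formula, $G_k$ has value at most $2^{-4k}/32$.

We combine the Hadamard encodings of all scales in one set of \emph{points}
\[
\cV=\{1,\dots,J\}\times\mathbb Z_2^{m_1}\times\dots\times\mathbb Z_2^{m_s},\qquad n_0=|\cV| .
\]
By \eqref{eq:mk}, $\sum_km_k=O(\sqrt{\log n})$, so $n_0=n^{O(1)}$. A \emph{$k$-line} is obtained from a point $(r,a_1,\dots,a_s)$ by letting $a_k$ vary. We say that this line \emph{lies over} the left end of edge $r$ in $G_k$.

Draw a tuple $(e,e',\ell,\ell')$ as follows. Choose an edge $e$ of $G_k$ uniformly, and then an edge $e'$ uniformly among the edges with the same right end. Choose $k$-lines $\ell$ and $\ell'$ independently and uniformly among those over the left ends of $e$ and $e'$, respectively. Each of $\ell$ and $\ell'$ is then a uniformly distributed $k$-line. Every possible tuple has some probability $p\ge n_0^{-4}$. The list of \emph{$k$-tests} contains this tuple $\lceil n_0^4p\rceil$ times, a number between $n_0^4p$ and $2n_0^4p$.

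A \emph{view} of a test is a quadruple $(\sigma,\xi,\sigma',\xi')$, where $\sigma,\sigma'$ are left labels with $\pi_e(\sigma)=\pi_{e'}(\sigma')$, both defined, and $\xi,\xi'\in\mathbb Z_2$. A point \emph{contradicts} this view if it lies on $\ell$ and $\langle\sigma,a_k\rangle\ne\xi$, or if it lies on $\ell'$ and $\langle\sigma',a_k\rangle\ne\xi'$. A set of points \emph{refutes} the test if it meets $\ell$ and every view is contradicted by one of its points.

\begin{lemma}\label{lem:tests}
There are at most $2n_0^4$ tests of scale $k$, and each has at most $4^{m_k+1}$ views. Each point lies on a line of at most $4\cdot2^{m_k}n_0^3$ of them. Moreover:
\begin{enumerate}
\item[(a)] If the formula is satisfiable, then $\cV$ splits into two classes such that, for each class, every test of every scale has a view that no point of the class contradicts.
\item[(b)] If the formula is unsatisfiable, then every set of at least $2^{-k}n_0$ points refutes at least $4^{-k}n_0^4/8$ tests of scale $k$.
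\end{enumerate}
\end{lemma}

\begin{proof}
The counts follow from the construction, since there are $n_0/2^{m_k}$ lines of scale $k$ and both $\ell$ and $\ell'$ are uniform.

(a) Take labelings that satisfy all edges of all the games. Let $\sigma_k(r)$ be the label of the left end of edge $r$ in $G_k$. Classify the point $(r,a_1,\dots,a_s)$ by the value of $\sum_k\langle\sigma_k(r),a_k\rangle\in\mathbb Z_2$. On a $k$-line over a vertex with label $\sigma$, the function $\langle\sigma,a_k\rangle$ is constant on each class. The two labels of a test and the two corresponding constants form the required view.

(b) Put $\phi=2^{-k}$. Call a $k$-line \emph{dense} if the set contains at least a fraction $\phi/2$ of it. At least a fraction $\phi/2$ of the $k$-lines are dense. Given the common right end, the pairs $(e,\ell)$ and $(e',\ell')$ are independent and identically distributed. By Jensen's inequality, both lines are dense with probability at least $\phi^2/4$.

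Let the \emph{list} of a line consist of all $\sigma$ for which $\langle\sigma,a_k\rangle$ is constant on the points of the set on this line. The list is a subspace of $\mathbb Z_2^{m_k}$, and these points lie in one coset of its annihilator. So the list of a dense line has at most $2/\phi$ elements.

Label $G_k$ at random, independently at different vertices. At a left vertex, choose a uniform line over it and a uniform label from its list. At a right vertex, choose a uniform incident edge $e'$, a uniform line over the left end of $e'$, and a uniform $\sigma'$ from its list; use the label $\pi_{e'}(\sigma')$ if it is defined, and any label otherwise. Let $q$ be the probability that both lines of a random tuple are dense and the test is not refuted. In that event some view is uncontradicted, so the two lists contain labels with equal images. The random labeling therefore satisfies an expected fraction of at least $q\phi^2/4$ of the edges. Hence $q\phi^2/4\le\phi^4/32$, that is, $q\le\phi^2/8$. A random tuple is thus refuted with probability at least $\phi^2/8$, and (b) follows.
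\end{proof}

\begin{theorem}\label{thm:log}
For every rational $\gamma>0$ there is a constant $c>0$ with the following property. Fix integers $Q\ge2$ and $a\ge1$. Given a rational $B>0$ and an instance with integer channels, $M\le N\le2M$, $\gamma_i=\gamma$ and $P_i=\lfloor Q/2\rfloor$, it is NP-hard to distinguish between
\[
v(Q)\le B\qquad\text{and}\qquad v(\lfloor cQ\ln M\rfloor)>2^{M^a}B .
\]
The channel entries in the reduction have polynomial length and exponential magnitude.
\end{theorem}

\begin{proof}
Put $P=\lfloor Q/2\rfloor$ and
\[
\Delta_k=3m_k+3k+\lceil\log_2(6400/\tau)\rceil,\qquad k=1,\dots,s .
\]

\noindent\textbf{Users and coordinates.} There are levels $j=1,\dots,D$. At level $j$, every point of $\cV$ has a cluster of $\nu_j=2^jn_0^3$ users. So level $j$ has $2^jn_0^4$ users, and $M=n^{O(1)}$ because $D\le2\log_2n$. Every user has a private coordinate, which belongs to its level.

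For every scale $k$ with $\Delta_k<j$, level $j$ also receives $2^{5+2k+j-\Delta_k}$ copies of the list of $k$-tests. We call these the $(j,k)$-tests. There are at most $M$ of them. Every view $\omega$ of every $(j,k)$-test gets a new coordinate of level $j$, with coordinate vector $\bu_\omega$. The number of these coordinates for scale $k$ is at most
\[
2^{5+2k+j-\Delta_k}\cdot2n_0^4\cdot4^{m_k+1}\le2^{-k}\cdot2^jn_0^4 .
\]
Thus each level has at most twice as many coordinates as users, and $M\le N\le2M$. The number $N_j$ of coordinates of levels at most $j$ satisfies
\begin{equation}\label{eq:Nj}
N_j\le2^{j+2}n_0^4 .
\end{equation}
Order the coordinates by level, and call the coordinate vectors $\be_1,\dots,\be_N$.

\smallskip\noindent\textbf{Secrets and shares.} Number the $(j,k)$-tests by $t=1,2,\dots$, and give test $t$ the \emph{secret}
\[
\bzeta_t=\sum_{l=1}^{N_{j-\Delta_k}}t^{\,l-1}\be_l .
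\]
We distribute it by the replicated secret sharing scheme of \citet{ISN87}. Every point on one of the two lines of the test holds the \emph{share} $\bzeta_t-\sum_\omega\bu_\omega$, where the sum is over the views of the test. It also holds the share $\bu_\omega$ for each view $\omega$ that it contradicts. If a set of points refutes the test, then $\bzeta_t$ is a sum of at most $N+1$ shares held by these points.

By Lemma \ref{lem:tests}, the number of shares that one point holds from the $(j,k)$-tests is at most
\begin{equation}\label{eq:load}
2^{5+2k+j-\Delta_k}\cdot4\cdot2^{m_k}n_0^3\cdot5\cdot4^{m_k}\le\frac{\tau}{10}\,2^{-k}\nu_j .
\end{equation}

\smallskip\noindent\textbf{Channels.} Put
\[
\Omega=M^{4M},\qquad B=2\gamma PM^2\Omega^{2D},\qquad\Gamma=2^{M^a}B .
\]
Let $\Lambda\ge2$ be an integer of polynomial length with $\Lambda>\Omega^6\sqrt{\Gamma/\gamma}$. For $0\le k<j$, define the gain $\Lambda_{j,k}=\Lambda^{2^j-2^{j-k}}$. These gains increase with $k$, starting from $\Lambda_{j,0}=1$.

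Fix a level $j$ and a point. List the shares that the point holds at this level as $\bb_1,\bb_2,\dots$ in order of nonincreasing scale, and let $k(l)$ be the scale of $\bb_l$. User $x\in\{1,\dots,\nu_j\}$ of this cluster gets the channel
\begin{equation}\label{eq:chan}
\bh_x=(\text{its private coordinate vector})+\sum_l\Lambda_{j,k(l)}\,x^{l-1}\bb_l .
\end{equation}
Since $2^D\le n^2$, all entries have polynomial length, and the construction takes polynomial time. The entries of the secrets are at most $M^{2M}$. So for large $n$, the number $\Omega$ is an upper bound on each of
\[
\|\bzeta_t\|_1,\qquad1+\sum_lx^{l-1}\|\bb_l\|_1,\qquad(1+M)^M,\qquad N+1,\qquad4/\sqrt\tau .
\]

\smallskip\noindent\textbf{The Satisfiable Case.} Take one of the two classes of Lemma \ref{lem:tests}(a). Let $\cS$ consist of all users, at all levels, in the clusters of its points. For $i\in\cS$ we define a vector $\bw_i$. It equals $1$ on the private coordinate of $i$ and $0$ on all other private coordinates.

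We fill in the remaining coordinates level by level, from the bottom up. For each test $t$, choose a view $\omega$ that the class does not contradict. Set the coordinate of $\omega$ equal to $\bzeta_t^H\bw_i$, which depends only on lower levels. Set the coordinates of the other views of the test to zero.

No point of the class holds the share $\bu_\omega$ of a chosen view. So $\bw_i$ is orthogonal to every share held by the class. By \eqref{eq:chan}, $\bh_i^H\bw_i=1$ and $\bh_{i'}^H\bw_i=0$ for all other $i'\in\cS$. The beamformers $\sqrt\gamma\,\bw_i$ therefore serve $\cS$. The entries of $\bw_i$ are at most $\Omega^D$ in absolute value. Using each of the two classes in $P$ slots gives
\[
v(Q)\le P\gamma MN\Omega^{2D}\le B .
\]

\smallskip\noindent\textbf{The Unsatisfiable Case.} Consider any slot $\bW$ with $\|\bW\|_F^2\le\Gamma$. Let $\phi_j$ be the fraction of the users of level $j$ that it serves. We claim that, for $1\le k\le s$,
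\begin{equation}\label{eq:block}
\phi_j\ge2^{1-k}\quad\Longrightarrow\quad\phi_{j'}=0\ \text{ for all }j'\le j-\Delta_k .
\end{equation}
We may assume that $j>\Delta_k$. Call a point \emph{heavy} if $\bW$ serves at least $2^{-k}\nu_j$ users of its cluster at level $j$. Since $\phi_j\ge2^{1-k}$, at least $2^{-k}n_0$ points are heavy.

Fix a heavy point, and let $\bb_1,\dots,\bb_d$ be its shares of level $j$ and scale at least $k$. Summing \eqref{eq:load} over these scales gives $2^{-k}\nu_j\ge5d/\tau$. Put $\by_l=\Lambda_{j,k(l)}\bW^H\bb_l$ for $l\le d$. The remaining terms of \eqref{eq:chan} have gains at most $\Lambda_{j,k-1}$, so
\[
\Big\|\bW^H\bh_x-\sum_{l=1}^dx^{l-1}\by_l\Big\|\le\Omega\sqrt\Gamma\,\Lambda_{j,k-1} .
\]
Lemma \ref{lem:null}(c), with $Z=M$, shows that every share $\bb$ of level $j$ and scale $k$ held by a heavy point satisfies
\[
\|\bW^H\bb\|\le\Omega^3\rho,\qquad\text{where }\rho=\sqrt\Gamma\,\frac{\Lambda_{j,k-1}}{\Lambda_{j,k}}=\sqrt\Gamma\,\Lambda^{-2^{j-k}} .
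\]
Hence $\|\bW^H\bzeta_t\|\le\Omega^4\rho$ for every $(j,k)$-test $t$ that the heavy points refute. By Lemma \ref{lem:tests}(b) and \eqref{eq:Nj}, the number of these tests is at least
\[
2^{5+2k+j-\Delta_k}\cdot4^{-k}n_0^4/8=2^{j-\Delta_k+2}n_0^4\ge N_{j-\Delta_k} .
\]
Now $\bW^H\bzeta_t$ is a polynomial in $t$ with coefficients $\bW^H\be_l$. Lemma \ref{lem:null}(a) therefore gives $\|\bW^H\be_l\|\le\Omega^5\rho$ for all $l\le N_{j-\Delta_k}$.

A user of level at most $j-\Delta_k$ has a channel $\bh$ supported on these coordinates, with $\|\bh\|_1\le\Omega\Lambda^{2^{j-\Delta_k}}$. Since $k<\Delta_k<j$,
\[
\|\bW^H\bh\|\le\Omega^6\sqrt\Gamma\,\Lambda^{2^{j-\Delta_k}-2^{j-k}}\le\Omega^6\sqrt\Gamma/\Lambda<\sqrt\gamma .
\]
This user is not served, and \eqref{eq:block} is proved.

By \eqref{eq:block}, at most $\Delta_k$ levels have $\phi_j\ge2^{1-k}$. Group the levels according to the dyadic interval that contains $\phi_j$. Using $D=2^s$ and \eqref{eq:mk}, we obtain
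\[
\sum_{j=1}^D\phi_j\le\sum_{k=1}^s2^{2-k}\Delta_k+2^{1-s}D\le C_\gamma ,
\]
where $C_\gamma$ depends only on $\gamma$.

In a schedule of total power at most $\Gamma$, every slot obeys this bound. Every user is served at least $P$ times, so the sums $\sum_j\phi_j$ over all slots add up to at least $PD$. The schedule thus has at least $PD/C_\gamma\ge QD/(3C_\gamma)$ slots. Finally, $D\ge\log_2n$, and $M=n^{O(1)}$ with an absolute exponent. So this number exceeds $cQ\ln M$ for a suitable $c>0$ that depends only on $\gamma$.
\end{proof}

An algorithm that always returns a schedule with at most $cQ\ln M$ slots and power at most $2^{M^a}v(Q)$ would distinguish the two cases of Theorem \ref{thm:log}. For $Q=2$ we have $P_i=1$, so the lower bound holds already for \eqref{P1}.

\section{Conclusion and Discussion}

For joint user grouping and linear beamforming with private messages, the cost of polynomial time computation is a logarithmic factor in the number of slots. With $O(\epsilon^{-2}Q\log M)$ slots, the optimal power for $Q$ slots can be matched to within $1+\epsilon$ on every feasible instance. With a small enough constant multiple of $Q\log M$ slots, even an exponential power ratio is NP-hard to guarantee. The hardness comes from the numerical values of the channels: if power is unlimited, one can serve any linearly independent set by zero forcing, and a partition into the fewest such sets can be found in polynomial time \citep{E65}.

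Several questions remain. We have not optimized the constants, and we do not know whether the dependence on $\epsilon$ is best possible. Both reductions let the number of antennas grow with $M$, so better guarantees may exist for a fixed array. For polynomially bounded channel entries, our results place the optimal slot factor above every constant and at most $O(\log M)$, but they do not determine its order.

\end{document}
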